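\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}

\title[Ghosts of the ADRT and square ice]{Ghosts of the approximate discrete Radon transform and square ice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Numerical experiments place the images that the approximate discrete Radon
transform (ADRT) sees worst, its ghosts, at offset frequency $2\pi/3$, and have
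suggested that its smallest singular value on $N\times N$ images grows like
$N^{1/4}$. We show that at this frequency a single quadrant of the ADRT is an
exactly solvable model: two copies of its inverse combine to give a transfer
matrix of square ice. For every $N=2^n$ its smallest singular value lies
between $3^{-1/8}N^\gamma$ and $N^\gamma$, where
$\gamma=\log_23-\frac32=0.0849\ldots$ is determined by Lieb's constant. The
lower bound persists, with an arbitrarily small loss in the exponent, on a
sufficiently narrow band of frequencies independent of $N$. For the full
four-quadrant ADRT we deduce the upper bound $\smin=\cO(N^{0.189})$. This
disproves the $N^{1/4}$ law, and with it the cost estimate for explicit oblique
inverses that rests on it. The exact order of $\smin$ for the full ADRT is
not determined.
\end{abstract}
\maketitle

\section{Introduction}

The ADRT $R^n$ \cite{Gotz96,Brady98} sums an $N\times N$ image, $N=2^n$, along
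four quadrants of recursively defined digital lines in $\cO(N^2\log N)$
additions (all logarithms are to base two). Every left inverse of $R^n$ has
norm at least $1/\smin(R^n)$, where
\begin{equation}\label{eq:prob}
\smin(R^n)=\min_{x\ne0}\frac{\|R^n[x]\|}{\|x\|},
\end{equation}
so this number limits the stability of any inversion formula. It also fixes the
degree of the polynomial solvers for noisy data in \cite{Rim26}. With straight
lines one expects the order $\sqrt N$. We study what replaces it for the lines
of the ADRT.

\subsubsection*{Relation to earlier work.}
Press \cite{Press06} inverted the ADRT numerically by a multigrid iteration.
A single quadrant has an exact fast inverse \cite{Rim20} and an explicit range
\cite{LRR}, and the individual levels have explicit spectral decompositions
\cite{LORR}. The deviation of the digital lines from straight ones is studied
in \cite{KE21,SK23}. None of these results determines \eqref{eq:prob}.

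The closest work is that of Rim \cite{Rim26}. There a quadrant is reduced to
one $N\times N$ matrix $A^n_\omega$ per offset frequency $\omega$, and explicit
oblique inverses of $R^n$ are built from these matrices. Their cost is
estimated as $N^{5/2}/\smin(R^n)$ up to logarithms, which becomes $N^{2.25}$
under the measured law $\smin(R^n)\sim N^{1/4}$. Proving that law is posed as
an open problem, although \cite[\S8]{Rim26} notes that the measured growth is
still slowing at $N=256$. The same section finds that the minimizers of
\eqref{eq:prob}, called \emph{ghosts}, are concentrated near $\omega=2\pi/3$.
At this frequency the product of the smallest singular values of the levels is
exactly $1$, so the level decompositions give only $\smin(A^n_{2\pi/3})\ge1$.

We determine the growth at this frequency. Put
\begin{equation}\label{eq:exponents}
\gamma:=\log3-\tfrac32=0.0849\ldots,\qquad
\gamma':=\tfrac34\log3-1=0.1887\ldots .
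\end{equation}
Our results are the following.
\begin{enumerate}
\item[(i)] For a single quadrant at the ghost frequency, and for every $n$,
\[
3^{-1/8}N^\gamma\le\smin(A^n_{2\pi/3})\le N^\gamma
\]
(Theorem~\ref{thm:ice}). Here $N^{2\gamma}=(9/8)^n=(\sqrt3/W)^n$, where
$W=(4/3)^{3/2}$ is Lieb's square ice constant.
\item[(ii)] For every $m\ge1$, the bound
$\smin(A^n_\omega)\ge\frac14N^{\gamma-2/m}$ holds when $\omega$ is within
$2^{-m-6}$ of $\pm2\pi/3$. The bound $\frac12N^{\gamma/2}$ holds on the whole
range $2\pi/3\le|\omega|\le\pi$ (Theorem~\ref{thm:band}).
\item[(iii)] For the full ADRT, $\smin(R^n)=\cO(N^{\gamma'}\log^{5/2}N)$
(Theorem~\ref{thm:full}). In particular the $N^{1/4}$ law is false.
\item[(iv)] For a regularization parameter proportional to $N$, the Tikhonov
frame operator of \cite{Rim26} has condition number at least $N^{0.62}$ for
large $N$. The explicit spectral bound proposed there for the inner filters
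also fails for large $N$ (Section~\ref{sec:oblique}). This answers the two
questions of \cite[\S5.1]{Rim26} in the negative.
\end{enumerate}
The exponent in (i) is exact. The one in (iii) is only an upper bound, and we
prove no lower bound for \eqref{eq:prob} over all images.

\subsubsection*{Square ice.}
The height of a digital line is a bilinear form in the bits of the slope and of
the column, with powers of $2$ as coefficients. Modulo $3$ these powers become
signs. As a result $A^n_{2\pi/3}$ belongs to a one-parameter family of matrices
which extends Baxter's explicit $Q$-matrix of the six-vertex model
\cite{Baxter73} (see also \cite[\S5]{RW02}). Factoring a transfer matrix into
two $Q$-operators is a familiar idea in integrable models
\cite{Derkachov05,Mangazeev14}, and Lemma~\ref{lem:products} is an elementary
instance of it. Our norm bounds combine unitarity on two lines with analyticity
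between them, as in Stein's interpolation \cite{Stein56} and the inversion
relation method of Stroganov and Baxter \cite{Stroganov79,Baxter82}. We prove
all the identities we need. The only result taken from statistical mechanics
is the value of $W$, due to Lieb \cite{Lieb67}; complete proofs are in
\cite{Gangloff19,DKKMT}.

Section~\ref{sec:prelim} sets up the notation and states Lieb's theorem.
Section~\ref{sec:ice} treats the frequency $2\pi/3$, and Section~\ref{sec:band}
the frequencies around it. Section~\ref{sec:full} constructs ghosts for all four
quadrants. Section~\ref{sec:oblique} draws the consequences for the oblique
inverses, and Section~\ref{sec:disc} describes what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

We write $[m]=\{0,\dots,m-1\}$. Norms are Euclidean or operator norms, and
$a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. An image has
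entries $x(i,j)$, with $i$ the row, and is extended by zero outside $[N]^2$. We
allow complex images, which does not change \eqref{eq:prob} because $R^n$ is
real. We write $X\simeq Y$ if the matrix $X$ is obtained from $Y$ by permuting
rows and columns and multiplying them by numbers of modulus one. Such matrices
have the same singular values.

\subsection{Digital lines and the four quadrants}
Write a slope $s\in[N]$ and a column $t\in[N]$ in binary, in opposite orders:
\[
s=\sum_{j\in[n]}b_j2^{n-1-j},\qquad t=\sum_{j\in[n]}t_j2^j .
\]
Let $S_0=0$ and $S_{j+1}=2S_j+b_j$. By \cite[Lemma~2.1]{Rim26}, the digital line
of slope $s$ and offset $h\in\ZZ$ is $\{(h+\delta_s(t),t):t\in[N]\}$, where
\begin{equation}\label{eq:delta}
\delta_s(t)=\sum_{j\in[n]}t_jw_j(s),\qquad
w_j(s)=b_j+S_j=b_j+\sum_{i<j}2^{j-1-i}b_i .
\end{equation}
From \eqref{eq:delta} one reads off
\begin{gather}
0\le w_j(s)\le2^j,\qquad |w_j(s)-2^js/N|\le\tfrac12,\label{eq:w}\\
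\delta_s(N-1-t)=s-\delta_s(t),\qquad \delta_{N-1-s}(t)=t-\delta_s(t).\label{eq:sym}
\end{gather}
The single-quadrant ADRT of $x$ is $(h,s)\mapsto\sum_tx(h+\delta_s(t),t)$. The
full ADRT $R^n[x]$ consists of the single-quadrant transforms of the four images
\[
x(i,j),\quad x(N-1-i,j),\quad x(j,N-1-i),\quad x(N-1-j,N-1-i).
\]

Let $\hat x(\omega,t)=\sum_ix(i,t)e^{-\ii\omega i}$, and similarly
$\hat u(\omega)=\sum_iu(i)e^{-\ii\omega i}$ for a vector $u$. After a Fourier
transform in $h$, the single-quadrant ADRT multiplies $\hat x(\omega,\cdot)$ by
\[
A^n_\omega(s,t):=e^{\ii\omega\delta_s(t)},\qquad s,t\in[N].
\]
Reversing the rows of the image replaces $A^n_\omega$ by $A^n_{-\omega}$, up to
phases. By \eqref{eq:sym}, so does reversing its columns. Parseval's identity
therefore gives
\begin{equation}\label{eq:parseval}
\|R^n[x]\|^2=\sum_\pm\int_{-\pi}^\pi\Big(\|A^n_{\pm\omega}\,\hat x(\omega,\cdot)\|^2
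+\|A^n_{\pm\omega}\,\widehat{x^\top}(\omega,\cdot)\|^2\Big)\frac{d\omega}{2\pi}.
\end{equation}

\begin{lemma}[Splitting the levels]\label{lem:split}
Let $n=m+r$. Identify $\CC^N$ with $\CC^{2^m}\otimes\CC^{2^r}$ by
$t=t'+2^m\ell$ for columns and by $s=2^rS+s'$ for slopes, where $t',S\in[2^m]$
and $\ell,s'\in[2^r]$. Then, with $A^0_\omega=1$,
\[
A^n_\omega=(\Id\otimes A^r_\omega)\,U\,(A^m_\omega\otimes\Id),\qquad
U=\diag(e^{\ii\omega S\ell}).
\]
In particular $\smin(A^n_\omega)\ge\smin(A^m_\omega)\,\smin(A^r_\omega)$.
\end{lemma}
\begin{proof}
By \eqref{eq:delta}, $w_j(s)=w_j(S)$ for $j<m$ and $w_{m+j}(s)=2^jS+w_j(s')$ for
$j<r$. Hence $\delta_s(t)=\delta_S(t')+S\ell+\delta_{s'}(\ell)$.
\end{proof}

\subsection{Square ice}
An \emph{ice configuration} on the torus $\ZZ_n\times\ZZ_M$ is an orientation of
its edges in which two edges enter and two edges leave each vertex. Let
$Z_{n,M}$ be the number of ice configurations.

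\begin{theorem}[{Lieb \cite{Lieb67}; see \cite[Thm.~1]{DKKMT}}]\label{thm:lieb}
As $n\to\infty$ through even values,
\[
\lim_{M\to\infty}Z_{n,M}^{1/(nM)}\ \longrightarrow\ W:=(4/3)^{3/2}.
\]
\end{theorem}

For $\alpha,\alpha'\in\{0,1\}^n$ and $0\le j\le n$, put
\begin{equation}\label{eq:T}
\Delta_j:=\sum_{i<j}(\alpha_i-\alpha'_i),\qquad
T_n(\alpha,\alpha'):=\begin{cases}1&\text{if }\Delta_1,\dots,\Delta_n\in\{0,1\},\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{corollary}\label{cor:T}
Along even $n$, $\liminf\|T_n\|^{1/n}\ge W$.
\end{corollary}
\begin{proof}
Consider one row of $n$ vertices. Let $\alpha_j$ and $\alpha'_j$ indicate that
the edges below and above vertex $j$ point upwards, and let $h_j$ indicate that
the edge on its left points to the right. The ice rule reads
$h_{j+1}-h_j=\alpha_j-\alpha'_j$, that is, $h_j=h_0+\Delta_j$. Let
$V_n(\alpha,\alpha')$ count the periodic solutions $h$ with values in $\{0,1\}$.
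Separating $h_0=0$ from $h_0=1$ gives $0\le V_n\le T_n+T_n^\top$ entrywise.
Thus $Z_{n,M}=\operatorname{tr}V_n^M\le2^n(2\|T_n\|)^M$, and
Theorem~\ref{thm:lieb} applies.
\end{proof}

\section{A single quadrant at offset frequency $2\pi/3$}\label{sec:ice}

From now on $z:=e^{2\pi\ii/3}$ and $G_n:=A^n_{2\pi/3}$, so that
$G_n(s,t)=z^{\delta_s(t)}$.

\begin{theorem}[Exact growth at the ghost frequency]\label{thm:ice}
For every $n\ge1$,
\[
3^{-1/4}\Big(\frac98\Big)^n\le\smin(G_n)^2\le\Big(\frac98\Big)^n,
\qquad
\|G_n\|^2\le\sqrt3\,\Big(\frac94\Big)^n .
\]
\end{theorem}

For $n=1,2$ the values of $\smin(G_n)^2$ are $1$ and $(9-3\sqrt5)/2$, which are
about $0.89$ and $0.91$ times $(9/8)^n$. The proof takes up this section.

\subsection{The inverse and the ice transfer matrix}
For $\alpha,\beta\in\{0,1\}^n$ let $|\beta|=\sum_j\beta_j$, and define
\[
B_\pm(\alpha,\beta):=z^{\pm\alpha\cdot\beta+\sum_{i<j}\alpha_i\beta_j},
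\qquad \Sigma:=\diag\big((-z)^{|\beta|}\big).
\]

\begin{lemma}\label{lem:reduce}
$\overline{G_n}\simeq B_-$.
\end{lemma}
\begin{proof}
Put $a_i=(-1)^ib_i$ and $c_j=(-1)^jt_j$. Since
$2^{j-1-i}\equiv-(-1)^{i+j}\pmod3$, formula \eqref{eq:delta} gives
\[
-\delta_s(t)\equiv-\sum_ja_jc_j+\sum_{i<j}a_ic_j\pmod3 .
\]
Add $1$ to the odd-numbered coordinates of $a$ and of $c$. This defines
bijections $s\mapsto\alpha$ and $t\mapsto\beta$ from $[N]$ to $\{0,1\}^n$. It
changes the bilinear form by a function of $\alpha$ plus a function of $\beta$.
\end{proof}

\begin{lemma}[Two products]\label{lem:products}
\mbox{}
\begin{enumerate}
\item[(i)] $B_-\Sigma B_+^*$ is $3^{n/2}$ times a diagonal unitary matrix.
\item[(ii)] $B_+\Sigma B_+^*\simeq3^{n/2}\,T_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum over $\beta$ factors over its coordinates. With $\Delta_j$ as in
\eqref{eq:T},
\[
(B_\pm\Sigma B_+^*)(\alpha,\alpha')=\prod_{j\in[n]}\big(1-z^{1+\Delta_j\pm\alpha_j-\alpha'_j}\big).
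\]
(i) Take the lower sign. If $\alpha\ne\alpha'$, then at the first index where
they differ $\Delta_j=0$ and $\alpha_j+\alpha'_j=1$, so that factor vanishes. If
$\alpha=\alpha'$, each factor is $1-z$ or $1-z^{-1}$, of modulus $\sqrt3$.

(ii) With the upper sign the product is $\prod_{j=1}^n(1-z^{1+\Delta_j})$. The
sequence $\Delta_j$ starts at $0$ and has steps of size at most $1$. If it
leaves $\{0,1\}$, it first does so at $-1$ or $2$, and the product vanishes. For
$\Delta\in\{0,1\}$ we have $1-z^{1+\Delta}=\sqrt3\,e^{\ii\pi(2\Delta-1)/6}$. So
the product equals
\[
3^{n/2}e^{-\ii\pi n/6}\,e^{\ii\pi(\Delta_1+\dots+\Delta_n)/3}\,T_n(\alpha,\alpha').
\]
The sum $\Delta_1+\dots+\Delta_n$ is a function of $\alpha$ minus a function of
$\alpha'$, so it contributes only row and column phases.
\end{proof}

\subsection{An analytic family}
For $\zeta\in\CC$ define
\[
Q(\zeta)(\alpha,\beta):=\exp\Big(2\zeta\sum_j(\alpha_j-\tfrac12)(\beta_j-\tfrac12)\Big)\,
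z^{\sum_{i<j}\alpha_i\beta_j}.
\]
Expanding the product in the exponent shows that
\begin{equation}\label{eq:special}
Q(\ii\pi/3)\simeq B_+,\qquad Q(2\ii\pi/3)\simeq B_- .
\end{equation}

\begin{lemma}[Norms on three lines]\label{lem:lines}
For real $\lambda$,
\[
\|Q(\lambda+\ii\mu)\|\le(2\cosh\lambda)^{n/2}\times
\begin{cases}1&\text{if }\mu=\pi/2,\\ \sqrt3&\text{if }\mu=-\pi/6\text{ or }\mu=5\pi/6.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $\zeta=\lambda+\ii\mu$ and
\[
k(\zeta)=\begin{pmatrix}e^{\zeta/2}&e^{-\zeta/2}\\e^{-\zeta/2}&e^{\zeta/2}\end{pmatrix},
\qquad\text{so that}\qquad
k(\zeta)^*k(\zeta)=\begin{pmatrix}2\cosh\lambda&2\cos\mu\\2\cos\mu&2\cosh\lambda\end{pmatrix}.
\]
On $(\CC^2)^{\otimes n}$, let $k_j$ apply $k(\zeta)$ to factor $j$. Let $U_j$
multiply the basis vector $\xi\in\{0,1\}^n$ by $z^{\xi_j\sum_{i<j}\xi_i}$. Then
\[
Q(\zeta)=k_{n-1}U_{n-1}\cdots k_0U_0 .
\]
Indeed, in the $(\alpha,\beta)$ entry of this product, $U_j$ acts on the basis
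vector $(\alpha_0,\dots,\alpha_{j-1},\beta_j,\dots,\beta_{n-1})$. When
$\cos\mu=0$, each $k_j$ is $\sqrt{2\cosh\lambda}$ times a unitary matrix. This
proves the first case.

Define $\widetilde Q(\zeta)$ like $Q(\zeta)$, but with last factor
$z^{-\sum_{i>j}\alpha_i\beta_j}$. It factors in the same way, with the
coordinates taken in decreasing order. So its norm is also
$(2\cosh\lambda)^{n/2}$ when $\cos\mu=0$. The identity
\[
\sum_{i<j}\alpha_i\beta_j=|\alpha||\beta|-\alpha\cdot\beta-\sum_{i>j}\alpha_i\beta_j
\]
shows that $Q(\zeta)(\alpha,\beta)$ equals
$z^{|\alpha||\beta|}\,\widetilde Q(\zeta-\ii\pi/3)(\alpha,\beta)$ up to row and
column phases. Divide the rows into three groups according to $|\alpha|$ modulo
$3$. Within a group, $z^{|\alpha||\beta|}$ is a column phase. Hence
$\|Q(\zeta)\|^2\le3\|\widetilde Q(\zeta-\ii\pi/3)\|^2$, which proves the second
case.
\end{proof}

\begin{lemma}\label{lem:norms}
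$\|B_+\|^2\le3^{1/4}(8/3)^n$ and $\|B_-\|^2\le3^{1/2}(9/4)^n$.
\end{lemma}
\begin{proof}
Consider
\[
f_+(y)=\frac{\cosh(3y/2)+2^{-1/2}}{\cosh y}\quad\big(|\operatorname{Im}y|\le\tfrac\pi3\big),
\qquad
f_-(y)=\frac{\sinh(3y/2)}{\sinh y}\quad\big(|\operatorname{Im}y|\le\tfrac\pi6\big).
\]
Both are holomorphic and free of zeros on their closed strips. For $f_+$ this
holds because $\operatorname{Re}\cosh(3y/2)\ge0$ there, and for $f_-$ because the
singularity at $0$ is removable. Moreover
$|f_\pm(y)|\gtrsim e^{|\operatorname{Re}y|/2}$ on these strips.

At a boundary point with real part $\lambda$, the squared moduli of the
numerator and of the denominator are, for both functions,
\[
\sinh^2\frac{3\lambda}2+\frac12=\frac{\cosh3\lambda}2
\qquad\text{and}\qquad
\cosh^2\lambda-\frac34=\frac{\cosh3\lambda}{4\cosh\lambda}.
\]
Thus $|f_\pm|^2=2\cosh\lambda$ on the boundary. Also $f_+(\ii\pi/6)=\sqrt{8/3}$
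and $f_-(0)=3/2$.

Fix unit vectors $u,v$. The function
$v^*Q(\zeta)u\,/f_+(\zeta-\ii\pi/6)^n$ is holomorphic on the strip
$-\pi/6\le\operatorname{Im}\zeta\le\pi/2$. It is bounded there, because the
entries of $Q(\zeta)$ have modulus at most $e^{n|\operatorname{Re}\zeta|/2}$. By
Lemma~\ref{lem:lines}, its modulus is at most $1$ on the upper boundary and at
most $\sqrt3$ on the lower one. The point $\ii\pi/3$ lies a quarter of the way
from the upper boundary to the lower. Hadamard's three-lines theorem gives
\[
|v^*Q(\ii\pi/3)u|\le(\sqrt3)^{1/4}(8/3)^{n/2}.
\]
The same argument applies to $v^*Q(\zeta)u\,/f_-(\zeta-2\ii\pi/3)^n$ on the
strip $\pi/2\le\operatorname{Im}\zeta\le5\pi/6$. At its centre it gives
$|v^*Q(2\ii\pi/3)u|\le(\sqrt3)^{1/2}(3/2)^n$. Now use \eqref{eq:special}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ice}]
By Lemmas~\ref{lem:reduce} and~\ref{lem:products}(i), $\|G_n\|=\|B_-\|$ and
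$\|G_n^{-1}\|^2=3^{-n}\|B_+\|^2$. So Lemma~\ref{lem:norms} gives the bound on
$\|G_n\|$ and the lower bound on $\smin(G_n)$.

For the upper bound on $\smin(G_n)$, Lemma~\ref{lem:products}(ii) gives
\[
\|G_n^{-1}\|^2\ge3^{-n}\|B_+\Sigma B_+^*\|=3^{-n/2}\|T_n\| .
\]
Apply this with $np$ levels. By Lemma~\ref{lem:split},
\[
\|G_n^{-1}\|^2\ge\|G_{np}^{-1}\|^{2/p}\ge3^{-n/2}\|T_{np}\|^{1/p}.
\]
Let $p\to\infty$ through even values. Corollary~\ref{cor:T} yields
$\|G_n^{-1}\|^2\ge(W/\sqrt3)^n=(8/9)^n$.
\end{proof}

\begin{remark}
Lieb's theorem was used only in the last step. Lemmas~\ref{lem:products}(ii)
and~\ref{lem:norms} give $\|T_n\|\le3^{1/4}(4/3)^{3n/2}$ for every $n$. They
therefore recover the upper bound in Theorem~\ref{thm:lieb} without the Bethe
ansatz.
\end{remark}

\section{Neighbouring frequencies}\label{sec:band}

An image of height $N$ occupies a band of frequencies of width about $1/N$ or
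more, and it is seen by the reflected quadrant as well. So we need to know that
a vector on which $G_n$ is small stays small under these changes. A perturbation
bound in operator norm would not suffice, because $\|G_n\|$ exceeds
$\smin(G_n)$ by a power of $N$. We prove bounds relative to $\|G_nu\|$ instead.

\subsection{Multipliers that preserve ghosts}
On $\CC^N$ let
\[
D_n:=\diag(z^t),\qquad P_l:=\diag(t_l),\qquad P_J:=\prod_{l\in J}P_l\quad(J\subset[n]).
\]

\begin{lemma}\label{lem:mult}
For every integer $c$ and every $l\in[n]$,
\[
\|G_nD_n^cG_n^{-1}\|\le n+2,\qquad \|G_nP_lG_n^{-1}\|\le(n-l+2)^2 .
\]
\end{lemma}
\begin{proof}
We may assume that $c\not\equiv0\pmod3$. Index the rows by the bit strings $b$
of the slopes, and let $S'_j$ denote the numbers $S_j$ belonging to a string
$b'$. Row $b'$ of $G_n$ is $\bigotimes_j(1,z^{S'_j+b'_j})$. Expand the factors of
a tensor product one after another, using for factor $j$ the basis
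$(1,z^{S'_j})$, $(1,z^{S'_j+1})$ fixed by the earlier choices. This gives
\[
\bigotimes_j(1,X_j)=\sum_{b'}\ \prod_j\frac{X_j-z^{S'_j+1-b'_j}}{z^{S'_j+b'_j}-z^{S'_j+1-b'_j}}\ \bigotimes_j\big(1,z^{S'_j+b'_j}\big).
\]
Row $b$ of $G_nD_n^c$ is the left side with $X_j=z^{c2^j+S_j+b_j}$. The
coefficients on the right are then the entries $(b,b')$ of
$G_nD_n^cG_n^{-1}$. Each fraction has modulus $0$ or $1$.

Let $d_j\in\{0,1,2\}$ be the residue of $c2^j+S_j-S'_j$, so that
$d_{j+1}\equiv2d_j+b_j-b'_j$. The $j$th fraction vanishes exactly when
$d_j+b_j+b'_j\equiv1$. Hence the nonzero entries correspond to the walks
$d_0,\dots,d_n$ that start at $d_0\equiv c$ and use only the following steps:
\[
\begin{array}{c|cccc|cc|c}
d_j\to d_{j+1}&1\to1&1\to2&2\to1&2\to2&1\to0&2\to0&0\to0\\\hline
(b_j,b'_j)&(0,1)&(1,1)&(0,0)&(1,0)&(1,0)&(0,1)&b_j=b'_j
\end{array}
\]
Such a walk either enters $0$ at one of its $n$ steps and stays there, or never
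enters $0$. Fix one of these $n+1$ cases.

Suppose that $b$ is given. A step between nonzero states is determined by its
starting state and $b_j$, and the step into $0$ by its starting state. So $b'$
is determined, and each row has at most $n+1$ nonzero entries.

Suppose that $b'$ is given. For a step between nonzero states, and also for the
step into $0$, the bit $b'_j$ determines the starting state. So the walk is
determined, apart from two choices of $d_n$ if it never enters $0$. The walk and
$b'$ determine $b$. Each column thus has at most $n+2$ nonzero entries, and
Schur's test gives the first bound.

For the second bound let $E_l=\diag(z^{\lfloor t/2^l\rfloor})$. In
Lemma~\ref{lem:split} with $m=l$ we have $E_l=\Id\otimes D_{n-l}$, which
commutes with $U$ and with $G_l\otimes\Id$. Hence
\[
G_nE_lG_n^{-1}=\Id\otimes G_{n-l}D_{n-l}G_{n-l}^{-1},
\]
which has norm at most $n-l+2$. Since
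$t_l\equiv\lfloor t/2^l\rfloor+\lfloor t/2^{l+1}\rfloor\pmod3$, we have
$P_l=(E_lE_{l+1}-\Id)/(z-1)$. With $r=n-l$, the norm of $G_nP_lG_n^{-1}$ is
therefore at most $((r+2)(r+1)+1)/\sqrt3\le(r+2)^2$.
\end{proof}

\begin{proposition}[Relative perturbation]\label{prop:pert}
Let $\omega=2\pi/3+\varepsilon$ with $\varepsilon$ real, and let $u\in\CC^N$.
\begin{enumerate}
\item[(i)] If $N|\varepsilon|\le\frac1{64}$, then
$\|A^n_\omega G_n^{-1}-\Id\|\le\frac12$.
\item[(ii)] For every $\varepsilon$ and both signs,
$\|A^n_{\pm\omega}u\|\lesssim n\,(1+N|\varepsilon|)\,\|G_nu\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By \eqref{eq:delta},
$e^{\ii\varepsilon\delta_s(t)}=\prod_l\big(1+(e^{\ii\varepsilon w_l(s)}-1)t_l\big)$.
Expanding the product gives $A^n_\omega=\sum_{J\subset[n]}\Gamma_JG_nP_J$. Here
$\Gamma_J$ is diagonal, $\Gamma_\emptyset=\Id$, and
$\|\Gamma_J\|\le\prod_{l\in J}2^l|\varepsilon|$ by \eqref{eq:w}. Since
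$\sum_{r\ge1}(r+2)^22^{-r}=18$, Lemma~\ref{lem:mult} gives
\[
\|A^n_\omega G_n^{-1}-\Id\|\le\prod_{l\in[n]}\big(1+2^l|\varepsilon|(n-l+2)^2\big)-1
\le e^{18N|\varepsilon|}-1\le e^{9/32}-1<\tfrac12 .
\]

(ii) Let $m$ be the largest integer in $\{1,\dots,n\}$ with
$2^m|\varepsilon|\le\frac1{64}$, or $m=0$ if there is none. Then
$2^{n-m}\le\max\{1,128N|\varepsilon|\}$. Use Lemma~\ref{lem:split}, part (i)
with $m$ levels, and the trivial bound $\|A^{n-m}_\omega\|\le2^{n-m}$:
\[
\|A^n_\omega u\|\le\tfrac32\,2^{n-m}\|(G_m\otimes\Id)u\|\le\tfrac32\,2^{n-m}\|G_nu\| .
\]
The last step holds because $\smin(G_{n-m})\ge\smin(G_1)^{n-m}=1$. For the
negative sign, $\|A^n_{-\omega}u\|=\|A^n_\omega\bar u\|$, and \eqref{eq:sym} and
Lemma~\ref{lem:mult} give
$\|G_n\bar u\|=\|G_nD_n^{-1}u\|\le(n+2)\|G_nu\|$.
\end{proof}

\subsection{Lower bounds on fixed bands}
For $\Omega\subset[-\pi,\pi]$, let $\Pi_\Omega$ be the orthogonal projection of
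$\ell^2(\ZZ^2)$ onto the frequencies with at least one coordinate in $\Omega$.

\begin{theorem}\label{thm:band}
Let $n,m\ge1$ be integers.
\begin{enumerate}
\item[(i)] If $\big||\omega|-2\pi/3\big|\le2^{-m-6}$, then
$\smin(A^n_\omega)\ge\frac14N^{\gamma-2/m}$.
\item[(ii)] If $2\pi/3\le|\omega|\le\pi$, then
$\smin(A^n_\omega)\ge(9/8)^{\lfloor n/2\rfloor/2}\ge\frac12N^{\gamma/2}$.
\end{enumerate}
If $\Omega$ is either set of frequencies and $\sigma$ is the corresponding lower
bound, then $\|R^n[x]\|\ge\sigma\|\Pi_\Omega x\|$ for every image $x$.
\end{theorem}
\begin{proof}
By conjugation we may take $\omega>0$.

(i) Theorem~\ref{thm:ice} and Proposition~\ref{prop:pert}(i) give
$\smin(A^r_\omega)\ge\frac14\,2^{\gamma r}$ for $r\le m$. Divide the $n$ levels
into at most $n/m+1$ blocks of length at most $m$, and apply
Lemma~\ref{lem:split}.

(ii) Let $c=2\cos(\omega/2)\in[0,1]$. One level has
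$\smin(A^1_\omega)^2=2-c\ge1$. By Lemma~\ref{lem:split} it suffices to show that
$\smin(A^2_\omega)^2\ge9/8$. The four rows of $A^2_\omega$ have
$(w_0,w_1)=(0,0),(0,1),(1,1),(1,2)$. After multiplying each row by
$e^{-\ii\omega(w_0+w_1)/2}$, their Gram matrix has entries
$\prod_j2\cos(\omega(w_j-w'_j)/2)$. It commutes with reversal of the rows, and
so splits into the blocks
\[
\begin{pmatrix}4\pm(c^3-2c)&2c\pm c^2\\2c\pm c^2&4\pm2c\end{pmatrix}.
\]
Subtract $\frac98\Id$ from each block. The diagonal remains positive, and the
determinant is
\[
\big(\tfrac{23}8\big)^2-8c^2\mp\tfrac98c^3+c^4\ \ge\ \tfrac{17}{64}-c^3\big(\tfrac98-c\big)>0,
\]
because $c^3(\frac98-c)$ is largest at $c=\frac{27}{32}$, where it is less than
$0.17$.

The last assertion follows by keeping in \eqref{eq:parseval} only the upper sign
and the frequencies in $\Omega$.
\end{proof}

\section{The smallest singular value of the full ADRT}\label{sec:full}

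\begin{theorem}[Ghosts for all four quadrants]\label{thm:full}
There is an absolute constant $C$ such that, for every $n\ge1$,
\[
\smin(R^n)^2\le C\,n^5\Big(\frac{3\sqrt3}4\Big)^n=C\,N^{2\gamma'}\log^5N .
\]
\end{theorem}

We test \eqref{eq:prob} on images $x(i,j)=v(i)u(j)$, where
\[
v(i):=z^i\chi(i),\qquad\chi(i):=\sin(\pi i/N)\quad(i\in[N]),\qquad\|v\|^2=N/2 .
\]
By \eqref{eq:parseval}, $\|R^n[x]\|^2=\mathcal H+\mathcal V$, where
\[
\mathcal H=\sum_\pm\int_{-\pi}^\pi|\hat v(\omega)|^2\|A^n_{\pm\omega}u\|^2\frac{d\omega}{2\pi},
\qquad
\mathcal V=\sum_\pm\int_{-\pi}^\pi|\hat u(\eta)|^2\|A^n_{\pm\eta}v\|^2\frac{d\eta}{2\pi}
\]
come from the two horizontal and the two vertical quadrants. The first is
controlled by $\|G_nu\|$. The second is small when $u$ varies slowly.

\begin{lemma}[Horizontal quadrants]\label{lem:H}
For every $u\in\CC^N$, $\mathcal H\lesssim n^2\|v\|^2\|G_nu\|^2$.
\end{lemma}
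\begin{proof}
We have $\hat v(2\pi/3+\varepsilon)=\hat\chi(\varepsilon)$. The first differences
of $\chi$, extended by zero, are at most $\pi/N$ in size. Parseval's identity
then gives
$\int_{-\pi}^\pi(1+N^2\varepsilon^2)|\hat\chi(\varepsilon)|^2d\varepsilon\lesssim N$.
Apply Proposition~\ref{prop:pert}(ii).
\end{proof}

\begin{lemma}[Vertical quadrants]\label{lem:V}
For $0<|\eta|\le1/n$, $\ \|A^n_\eta v\|^2\lesssim n^5\,(1+N|\eta|^3)\,\|v\|^2$.
\end{lemma}
\begin{proof}
We compare with the straight-line matrix $L(s,t)=e^{\ii\eta st/N}$. Summing a
geometric series gives $|L^*L(t,t')|\le\pi N/(|\eta||t-t'|)$ for $t\ne t'$. So
Schur's test yields
\begin{equation}\label{eq:L}
\|L\|^2\lesssim nN/|\eta| .
\end{equation}
By \eqref{eq:delta},
$A^n_\eta(s,t)=L(s,t)\prod_l\big(1+(e^{\ii\eta(w_l(s)-2^ls/N)}-1)t_l\big)$.
Expanding the product and using \eqref{eq:w},
\begin{equation}\label{eq:expand}
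\|A^n_\eta v\|\le\|Lv\|+\sum_{J\ne\emptyset}\Big(\frac{|\eta|}2\Big)^{|J|}\|LP_Jv\|
\le\|Lv\|+n|\eta|\max_J\|LP_Jv\| .
\end{equation}

Write $\xi=\eta s/N$, so that $|\xi|\le|\eta|\le1$. The partial sums of
$z^te^{\ii\xi t}$ are bounded by $2$, and $\chi$ has total variation at most $2$.
Summation by parts gives $|(Lv)(s)|\lesssim1$, and hence $\|Lv\|\lesssim\sqrt N$.

Now fix $J$. The sum of $z^t\prod_{l\in J}t_l$ over a dyadic interval factors
over the bits of $t$. A free bit $l$ contributes $z^{2^l}$ if $l\in J$ and
$1+z^{2^l}$ otherwise, and both have modulus $1$. The sum therefore has modulus
at most $1$. An initial segment of $[N]$ is a disjoint union of at most $n$
dyadic intervals. By summation by parts, the partial sums
$H(y)=\sum_{t\le y}(P_Jv)(t)$, $y\in[N]$, then satisfy $|H(y)|\le3n$. Summing by
parts once more,
\[
(LP_Jv)(s)=H(N-1)e^{\ii\xi N}+(1-e^{\ii\xi})(LH)(s).
\]
Together with \eqref{eq:L}, this gives
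\[
\|LP_Jv\|\le3n\sqrt N\,\big(1+|\eta|\,\|L\|\big)\lesssim n\sqrt N\,\big(1+\sqrt{nN|\eta|}\,\big).
\]
Insert both estimates into \eqref{eq:expand} and square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
We may assume that $n\ge2$. Let
\[
k=\big\lceil\tfrac n2\log\tfrac43\big\rceil,\qquad K=2^k,\qquad r=n-k\ge1 .
\]
Then $K$ is within a factor $2$ of $(4/3)^{n/2}$. We use the lowest $k$ bits of
the column to make $u$ smooth, and the other $r$ bits for a ghost. By
Theorem~\ref{thm:ice} there is a unit vector $g\in\CC^{2^r}$ with
$\|G_rg\|^2\le(9/8)^r$. Put
\[
u(t'+K\ell)=\phi(t')\,g(\ell),\qquad \phi(t')=\sin^5(\pi t'/K)\quad(t'\in[K]),
\]
so that $\|u\|^2=\|\phi\|^2\gtrsim K$.

\emph{Horizontal quadrants.} By Lemma~\ref{lem:split}, Lemma~\ref{lem:mult} and
Theorem~\ref{thm:ice},
\[
\|G_nu\|^2=\sum_{S\in[K]}|(G_k\phi)(S)|^2\,\|G_rD_r^Sg\|^2
\le\sqrt3\Big(\frac94\Big)^k(r+2)^2\Big(\frac98\Big)^r\|u\|^2 .
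\]
Lemma~\ref{lem:H} now gives
\begin{equation}\label{eq:Hbound}
\mathcal H\lesssim n^4K\,(9/8)^n\,\|x\|^2 .
\end{equation}

\emph{Vertical quadrants.} The function $\sin^5\pi y$ on $[0,1]$, extended by
zero, has a Lipschitz fourth derivative. So the fifth differences of $\phi$,
extended by zero, are $\cO(K^{-5})$. They are supported on an interval of at most
$K+5$ integers, and the translates of this interval by multiples of $K$ have
bounded overlap. The fifth difference of $u$ thus has norm $\cO(K^{-5})\|u\|$.
By Parseval's identity and then H\"older's inequality,
\[
\int_{-\pi}^\pi|\eta|^{10}|\hat u|^2\,d\eta\lesssim K^{-10}\|u\|^2,\qquad
\int_{-\pi}^\pi|\eta|^3|\hat u|^2\,d\eta\lesssim K^{-3}\|u\|^2 .
\]
For $|\eta|\le1/n$ use Lemma~\ref{lem:V}. For $|\eta|>1/n$ use
$\|A^n_{\pm\eta}\|^2\le N^2\le N^2(n|\eta|)^{10}$. This gives
\begin{equation}\label{eq:Vbound}
\mathcal V\lesssim\Big(n^5+\frac{n^5N}{K^3}+\frac{n^{10}N^2}{K^{10}}\Big)\|x\|^2 .
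\end{equation}

By the choice of $K$, both $K(9/8)^n$ and $N/K^3$ are $\cO((3\sqrt3/4)^n)$. The
last term in the parentheses in \eqref{eq:Vbound} is at most
$n^{10}(243/256)^n$, which is bounded. Adding \eqref{eq:Hbound} and
\eqref{eq:Vbound} completes the proof.
\end{proof}

\section{Consequences for the oblique inverses}\label{sec:oblique}

\subsubsection*{The frame operator.}
As in \cite[\S4]{Rim26}, let $E$ pad an image with zeros to the $2N\times2N$
torus. Let $M_q$ be the Gram operator of quadrant $q$ with offsets taken modulo
$2N$. No line meeting the image wraps onto it again, so
$E^\top\sum_qM_qE=R^{n\top}R^n$. The inverse with Tikhonov parameter $\tau>0$
requires inverting
\[
\mathcal F_\tau:=E^\top\sum_qM_q(M_q+\tau)^{-1}E .
\]
It is asked in \cite[\S5.1]{Rim26} whether
$\lambda_{\min}(\mathcal F_\tau)\gtrsim1/\log N$ when $\tau/N$ is fixed.

\begin{corollary}\label{cor:frame}
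For $0<\tau\le N^2$,
\[
\lambda_{\min}(\mathcal F_\tau)\lesssim\frac{N^{2\gamma'}\log^5N}\tau,\qquad
\kappa(\mathcal F_\tau)\gtrsim\frac\tau{N^{2\gamma'}\log^5N}.
\]
For fixed $\tau/N$, in particular, $\kappa(\mathcal F_\tau)\ge N^{0.62}$ for all
large $N$.
\end{corollary}
\begin{proof}
Since $\lambda/(\lambda+\tau)\le\lambda/\tau$, we have
$\mathcal F_\tau\preceq\tau^{-1}R^{n\top}R^n$, and Theorem~\ref{thm:full} gives
the first bound. For the second, consider the padded constant image. In each
quadrant, half of its squared norm lies along the constant function on the
cyclic strip, which is an eigenvector of $M_q$ with eigenvalue $N^2$. Hence
$\lambda_{\max}(\mathcal F_\tau)\ge4\cdot\frac12\cdot N^2/(N^2+\tau)\ge1$.
Finally, $1-2\gamma'>0.62$.
\end{proof}

At a fixed tolerance, the Chebyshev polynomial used in \cite{Rim26} to invert the
frame operator has degree of order $\sqrt\kappa$, and each step updates $N^2$
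pixels. For fixed $\tau/N$ and large $N$, inverting $\mathcal F_\tau$ in this way
therefore takes at least $N^{2.31}$ operations. This excludes the estimate
$\cO(N^{2.25}\log^{3/2}N)$.

\subsubsection*{The explicit spectral bound.}
The other question in \cite[\S5.1]{Rim26} is whether
$\|A^n_\omega\|^2\le2N(1+\log N)/|\omega|$ at all nonzero frequencies
$\omega\in[-\pi,\pi]$ of the grid $\frac\pi N\ZZ$. This fails next to the ghost
frequency.

\begin{proposition}
Let $n\ge9$ and $2\pi/3\le\omega\le2\pi/3+\pi/N$. Then
$\|A^n_\omega\|^2\gtrsim(1+\sqrt{3/2})^n\ge N^{1.15}$.
\end{proposition}
\begin{proof}
Let $m=n-8$. Lemma~\ref{lem:split}, Theorem~\ref{thm:band}(ii) and
Proposition~\ref{prop:pert}(i) give
$\|A^n_\omega\|\ge\smin(A^8_\omega)\|A^m_\omega\|\ge\frac12\|G_m\|$.

Let $\mathbf 1$ be the vector of ones, and put
$a_r(c)=2^{-r}\|G_rD_r^c\mathbf 1\|^2$, so that $a_0(c)=1$. Separating the first
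bit of the slope gives
\[
a_r(c)=\sum_{b\in\{0,1\}}\tfrac12|1+z^{c+b}|^2\,a_{r-1}(2c+b),
\]
with arguments modulo $3$. By induction $a_r(2)=a_r(0)$, and so
$a_r(1)=a_{r-1}(0)$. Therefore $a_r(0)=2a_{r-1}(0)+\frac12a_{r-2}(0)$, with
$a_0(0)=1$ and $a_1(0)=\frac52$. It follows that
$\|G_m\|^2\ge a_m(0)\ge(1+\sqrt{3/2})^m$.
\end{proof}

\section{Discussion}\label{sec:disc}

At the frequency where the ghosts of the ADRT were observed, the smallest
eigenvalue of the Gram matrix of a quadrant grows at the rate $9/8$ per level.
Its mean eigenvalue grows at the rate $2$, and the level decompositions
guarantee only the rate $1$. The number $9/8$ is a property of the whole product
of levels, and it is fixed by the entropy of square ice. The reduction rests on
the congruence $2\equiv-1\pmod3$, so it uses the dyadic construction of the lines
and not only their integer heights.

Two questions remain. The first is whether $\gamma'$ can be replaced by $\gamma$
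in Theorem~\ref{thm:full}. For the two horizontal quadrants alone,
Lemma~\ref{lem:H} and Theorem~\ref{thm:ice} already give images at row frequency
$2\pi/3$ whose data have norm $\cO(N^\gamma\log N)\|x\|$. The whole loss comes
from the $k$ levels spent on hiding the image from the vertical quadrants. The
second question is a matching lower bound for \eqref{eq:prob}. By
Theorem~\ref{thm:band}, the data control, with a gain of a power of $N$, the part
of an image whose frequencies lie outside the square $(-2\pi/3,2\pi/3)^2$. Our
arguments do not exclude worse ghosts inside that square.

\end{document}
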